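\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}

\begin{document}

\title{Learning Hidden Interference in Polynomial Time:\\ Phase Transitions in the Hidden Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden interferers of a wireless access point can be identified from passive records of who transmitted and which packets were lost. The known method searches for a minimum hitting set. It takes time of order $n^s$ in a network of $n$ nodes with up to $s$ hidden interferers per node. We show that the exponent is governed instead by the \emph{hidden load} $\lambda=-s\log(1-p)$, where $p$ is the probability that a node has traffic. At every bounded load, and for every carrier sensing graph of maximum degree $d$, the hidden interference graph can be learned in polynomial time from order $(d+1/p)^2s^{D(\lambda)-1}\log n$ observations. Here $D(\lambda)$ is the least degree of a polynomial that is nonnegative on the positive integers and has negative Poisson mean. It equals $1$, $3$ and $5$ on the first three unit intervals and grows like $2\lambda$.

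For $d=O(s)$ and loads that are not jumps of $D$, we prove that statistical query algorithms cannot improve this power of $s$, although unlimited computation removes the factor $s^{D(\lambda)-1}$. The problem thus has infinitely many computational phase transitions, the first at load one. In the same regime the gap disappears for monotone collision laws. We also determine the minimax observation requirement at all loads, which corrects a published bound.
\end{abstract}

\section{Introduction}

Two access points (APs) that cannot hear each other may still destroy each other's packets. A controller can look for such hidden interferers without sending probes, by comparing packet losses with the activity of the other APs \cite{pie}. Yang, Draper and Nowak \cite{ydn} turned this idea into a statistical model and asked how it scales. In their model $n$ APs contend under carrier sensing, and each has traffic with probability $p$. An AP hears at most $d$ others and has at most $s$ hidden interferers. An active hidden interferer causes a loss with probability at least $p_{\min}$.

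They showed that the graph of who hears whom is recovered by a simple elimination rule. The hidden graph is much harder. When $p_{\min}<1$, a successful packet clears no suspect. Correlation with losses is also unreliable, because carrier sensing can tie innocent APs to guilty ones. Their estimator is the smallest set of APs that meets every transmission pattern in which a loss occurred. Minimum hitting set is NP-hard, and they solve it by a search over $O(n^s)$ sets. We know of no later algorithm for this model whose exponent is independent of $s$.

In this paper we determine what efficient learning costs. The relevant parameter is the hidden load $\lambda=-s\log(1-p)$, which is about $ps$ for small $p$. At any fixed load we recover the hidden graph exactly in polynomial time, however large $s$ and $d$ are. Below load one a linear program does so with the optimal order of observations. Above load one the number of observations grows by a power of $s$, which we identify exactly and prove necessary for statistical query algorithms. The table gives the orders for $d=O(s)$ and a small constant $p_{\min}$. It omits a factor $\log n$ from the first three rows, and its last column excludes a discrete set of loads.

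\begin{center}
\begin{tabular}{l|cccc}
 & $0<\lambda<1$ & $1<\lambda<2$ & $2<\lambda<3$ & large $\lambda$\\ \hline
unlimited computation (Theorem \ref{thm:minimax}) & $s^2$ & $s^2$ & $s^2$ & $s^2$\\
polynomial time, monotone collisions (Theorem \ref{thm:mono}) & $s^2$ & $s^2$ & $s^2$ & $s^2$\\
polynomial time, arbitrary collisions (Theorem \ref{thm:upper}) & $s^2$ & $s^4$ & $s^6$ & $s^{D(\lambda)+1}$\\
statistical query lower bound (Theorem \ref{thm:sq}) & $s^2$ & $s^4$ & $s^6$ & $s^{D(\lambda)+1}$
\end{tabular}
\end{center}

The main obstacle is that the learner does not choose the transmission patterns, and their coordinates are dependent. We use the fact that every pattern can be completed to a vector of independent Poisson counts, by adding the arrivals that carrier sensing ignored. The completion is never observed. However, our semidefinite program enforces its constraints for all possible completions at once, so the analysis may use the true one.

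The problem is a form of group testing, as noted in \cite{ydn}. Smallest-set decoders and their linear relaxations are standard there \cite{abj,chan}. Cheng, Jaggi and Zhou \cite{cjz} allow a general monotone test function, but it is known and the tests are designed. Computational gaps of a constant factor in the number of noiseless tests are studied in \cite{coja}, and planted hitting sets in hypergraphs in \cite{akb}. Here the test function is unknown, the design is correlated, and the gaps are polynomial.

Several ideas come from learning theory. Diakonikolas et al.\ \cite{dkktz} use the duality between sign-constrained polynomials and moment matching to learn Gaussian halfspaces under Massart noise, with the exponent of the dimension determined up to constants. For Gaussian single-index models, the first unmatched moment determines the efficient sample exponent \cite{damian}, including in the sparse case \cite{chen}. Our $D(\lambda)$ plays that role for the worst collision law. The moment problem behind it was studied by Benjamini, Gurel-Gurevich and Peled \cite{bgp}, who asked when bits with limited independence can avoid one corner of the cube. Our upper bound on $D(\lambda)$ is the Poisson version of their Theorem 27. Their construction in the other direction loses a factor $\log(1/p)$, and ours is asymptotically tight.

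We identify a set of APs with its indicator vector, so $X\cdot w=\sum_{u\in X}w_u$. We write $w_{\Bc}=\prod_{u\in\Bc}w_u$, and $\Pi_y$ denotes a Poisson variable of mean $y$. Logarithms are natural. The positive constants $c,C$ may change between occurrences. They depend only on the quantities declared fixed in the statement concerned.

Section \ref{sec:model} formulates the problem. Section \ref{sec:main} states the results and explains the algorithms, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Interference Graphs}

Let $\Vc$ be a set of $n\ge2$ APs. The undirected \emph{direct} graph $G_D$ joins APs that hear each other. Let $\Nc_j$ be the set of neighbors of $j$, and let $\bar\Nc_j=\Nc_j\cup\{j\}$. Each AP $j$ also has a set $\Sc_j\subseteq\Vc\setminus\bar\Nc_j$ of hidden interferers. These sets form the directed \emph{hidden} graph $G_H$. Both graphs are unknown.

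\subsection{Statistical Model}

We observe $k$ independent sessions. For each one we see the set $X$ of transmitting APs, and which of their transmissions failed.

\begin{Assumption}\label{as}\hfill
\begin{enumerate}
\item[(i)] For all $j$ we have $|\Nc_j|\le d$ and $|\Sc_j|\le s$, where $1\le s\le n$.
\item[(ii)] Each AP has traffic independently with probability $p\in(0,1)$. The APs with traffic draw i.i.d.\ continuous back-off times. In order of these times, each one transmits unless a neighbor already does.
\item[(iii)] Given the traffic and the back-off times, a transmitting AP $j$ fails with probability $f_j(X)$. The unknown \emph{collision law} $f_j$ satisfies $f_j(x)=0$ if $x\cap\Sc_j=\emptyset$, and $f_j(x)\ge p_{\min}>0$ otherwise.
\end{enumerate}
\end{Assumption}

Parts (i) and (ii) are the model of \cite{ydn}. Part (iii) imposes, pattern by pattern, the two properties of collisions that their upper bound uses. Their inequality (2) also says, in an averaged form, that additional transmitters never help. We do not assume this. Monotone laws are treated separately in Section \ref{sec:mono}.

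\subsection{The Hidden Load and Its Exponent}

Throughout, $0<\delta\le1/2$ is the allowed error probability, and
\[
\tau=-\log(1-p)\ge p,\qquad \Delta=d+1+1/p .
\]
The \emph{hidden load} is $s\tau$. Thus $s$ given APs are all without traffic with probability $e^{-s\tau}$.

\begin{Definition}
For $\lambda>0$, let $D(\lambda)$ be the least degree of a real polynomial $P$ such that $P(m)\ge0$ for all integers $m\ge1$ and $\Eb P(\Pi_\lambda)<0$.
\end{Definition}

Such a polynomial certifies that a count with the first few moments of $\Pi_\lambda$ must sometimes be zero. We prove the following in Appendix \ref{apx:D}.

\begin{Proposition}\label{prop:D}
The function $D$ is nondecreasing. It equals $1$ on $(0,1)$, $3$ on $[1,2)$, and $5$ on $[2,3)$. For an absolute constant $C$ and all $\lambda\ge1$,
\[
2\lambda-C\lambda^{1/3}\le D(\lambda)\le2\lfloor\lambda\rfloor+1 .
\]
\end{Proposition}

\section{Main Results}\label{sec:main}

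\subsection{A Polynomial-Time Upper Bound for Determining $G_H$}

The algorithm treats each AP $j$ separately and maintains a list $\Lc\subseteq\Vc\setminus\{j\}$, initially empty. The \emph{candidates} are the APs in $\Uc=\Vc\setminus(\Lc\cup\{j\})$. A session is \emph{unexplained} if $j$ fails in it and $X\cap\Lc=\emptyset$. Each step uses a fresh block of sessions.
\begin{enumerate}
\item For a constant number of rounds, solve a semidefinite relaxation of the statement ``some $s$ candidates hit every unexplained session.'' Add the candidates of large weight to $\Lc$.
\item Minimize $\sum_{u\in\Uc}w_u$ subject to $w\ge0$ and $X\cdot w\ge1$ for all unexplained sessions. Add the support of the solution to $\Lc$.
\item Output every $i$ for which $j$ fails in some session with $X\cap\Lc=\{i\}$.
\end{enumerate}
For $\lambda<1$ only Step 2 is needed. The relaxation is specified in Appendix \ref{apx:upper}, where we prove the following.

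\begin{Theorem}\label{thm:upper}
Fix $\lambda>0$ and let $D=D(\lambda)$. Suppose that $s\tau\le\lambda$ and
\[
k\ge C\,\frac{\Delta^2s^{D-1}}{p_{\min}}\log\frac n\delta .
\]
Then, for every direct graph and all collision laws satisfying Assumption \ref{as}, the algorithm outputs $G_H$ with probability at least $1-\delta$. It runs in time $C(kn^D)^{O(1)}$, where the last exponent is absolute. It needs to know $s$ and $\lambda$, but not $G_D$, $d$, $p$ or $p_{\min}$.
\end{Theorem}

The idea is that the completed count of a wrong set of $s$ candidates has nearly the first $D$ moments of $\Pi_\lambda$. By the definition of $D$, this count cannot always be positive. So every feasible solution in Step 1 puts a constant share of weight on the missing interferers. After a constant number of rounds their load is small, and the linear program is then exact.

\textbf{Remark:} For $\lambda<1$ the theorem holds with $C\Delta^2p_{\min}^{-1}\log(n/\delta)$ observations and one linear program per AP. This order is optimal among all estimators, by Theorem \ref{thm:minimax} below.

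\subsection{A Matching Lower Bound for Statistical Query Algorithms}

We use the model of Feldman et al.\ \cite{feldman}. An algorithm adaptively submits functions $\psi$ of one session, with values in $[0,1]$. If $\psi$ has mean $\mu$, the oracle $\mathrm{VSTAT}(k)$ may return any number within $\max\{1/k,\sqrt{\mu(1-\mu)/k}\}$ of $\mu$. This is the accuracy of an average over $k$ sessions. The next result is proved in Appendix \ref{apx:sq}.

\begin{Theorem}\label{thm:sq}
Fix $0<\lambda'<\lambda$ and an integer $a\ge1$, and let $D=D(\lambda')$. Let $s\ge C$, $s\tau=\lambda$, $n\ge8s^2$ and $p_{\min}\le c$. Suppose that an algorithm makes at most $K$ calls to $\mathrm{VSTAT}(k)$ and outputs $G_H$ with probability at least $1/2$, for every network satisfying Assumption \ref{as} with no direct edges. Then $kK\ge c\,n^{D/2}$. Moreover,
\[
\text{either}\quad kK\ge c\,n^a\qquad\text{or}\quad k\ge c\,\frac{s^{D+1}}{p_{\min}} .
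\]
\end{Theorem}

The proof constructs a collision law under which the failed sessions have the same moments as ordinary sessions, up to order $D-1$.

\textbf{Remark:} Unless $\lambda$ is a jump of $D$, we can choose $\lambda'$ with $D(\lambda')=D(\lambda)$. When $s\tau=\lambda$ and $d=O(s)$ we have $\Delta=\Theta(s)$. Theorems \ref{thm:upper} and \ref{thm:sq} then agree up to the factor $\log n$. The first conclusion also shows that the exponent of $n$ must grow linearly with the load. As usual, a statistical query bound is evidence of hardness. It does not cover all algorithms that see individual sessions.

\subsection{Minimax Upper and Lower Bounds for Determining $G_H$}

To measure the gap, we need the observation requirement without computational limits. The following is proved in Appendix \ref{apx:minimax}.

\begin{Theorem}\label{thm:minimax}
Let
\[
\kappa=\frac{\Delta(\Delta+s)}{(1-p)^sp_{\min}} .
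\]
If $k\ge\kappa\log(2n^3/\delta)$, the minimum hitting set estimator outputs $G_H$ with probability at least $1-\delta$. Conversely, let $p,p_{\min}\le1/2$ and $n\ge\max\{C,(d+s+1)^2\}$. Then any estimator whose error probability is always at most $1/2$ needs $k\ge c\,\kappa\log n$. This holds even for the known law $f_j(x)=p_{\min}\one\{x\cap\Sc_j\ne\emptyset\}$. The constants are absolute.
\end{Theorem}

At bounded load $s\le\lambda\Delta$, so the requirement is $\Theta(\Delta^2p_{\min}^{-1}\log n)$.

\textbf{Remark:} Theorem 3 of \cite{ydn} asserts that $(d+1)^2\log(ns/\delta)/(p^2(1-p)^sp_{\min})$ observations suffice. For $d=1$, $p=1/2$ and large $s$, this is below our lower bound by a factor of order $s$, so it cannot hold in general. The proof there applies an estimate for a fixed set to a set chosen from the data. Theorem \ref{thm:minimax} confirms their scaling in $d$ and $n$.

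\subsection{An Optimal Upper Bound for Monotone Collision Laws}\label{sec:mono}

Call $f_j$ \emph{monotone} if $f_j(x)=F_j(x\cap\Sc_j)$ for a nondecreasing set function $F_j$. This is the case, for example, when $j$ serves a random client and fails whenever an AP in range of that client is active. The laws constructed for Theorem \ref{thm:sq} need not be monotone. The next result, proved in Appendix \ref{apx:mono}, shows that monotone laws have no such gap when the direct load $d\tau$ is also bounded.

\begin{Theorem}\label{thm:mono}
Fix $\lambda>0$ and $p_{\min}>0$. Suppose that $(s+d)\tau\le\lambda$, that $p$ is known, and that all collision laws are monotone. If $k\ge Cp^{-2}\log(n/\delta)$, a randomized algorithm outputs $G_H$ with probability at least $1-\delta$ in time $(nk)^C$.
\end{Theorem}

The algorithm first learns $G_D$, after which it can simulate transmission patterns. It uses the simulations to weight the sessions in which a suspect transmits, so that they resemble the sessions in which the suspect could have transmitted but did not. This removes the false correlations caused by carrier sensing. The number of observations has the order of the lower bound in Theorem \ref{thm:minimax}.

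\section{Conclusions}\label{sec:concl}

Hidden interference can be learned in polynomial time whenever the hidden load is bounded. Below load one, efficiency costs only a constant factor in observations. Above it, a Poisson moment problem gives the price for general collision laws, and monotonicity removes that price when the direct load is bounded too. Our constants depend on the load and are not optimized, and we keep the independent, synchronized sessions of \cite{ydn}. For $d\gg s$ and $\lambda\ge1$ our algorithm remains polynomial, but we have not determined the best dependence on $s$.

\appendices

\section{Two Lemmas on Transmission Patterns}

Give each AP $v$ an independent exponential clock $T_v$ of rate one. Say that $v$ has traffic if $T_v\le\tau$, and let the APs contend in the order of their clocks. This realizes Assumption \ref{as}-(ii). For the AP $j$ under study, let $Z$ be an independent uniform variable on $[0,1]$, and let a transmission of $j$ fail when $Z\le f_j(X)$.

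Let $\Ac\subseteq\Vc\setminus\bar\Nc_j$ be nonempty, and let $\Wc$ be disjoint from $\Ac\cup\{j\}$. Let $i$ be the AP with the smallest clock in $\Ac$. Define $\Gc(\Ac,\Wc)$ as the event that $T_i,T_j\le\tau$, that each of $i$ and $j$ has a smaller clock than all its neighbors, and that no AP of $\Wc$ has traffic. On this event $i,j\in X$ and $X\cap\Wc=\emptyset$.

\begin{Lemma}\label{lem:iso}
$\displaystyle \Pb(\Gc(\Ac,\Wc))\ge\frac{(1-p)^{|\Wc|}\,|\Ac|}{\Delta(\Delta+|\Ac|-1)}$.
\end{Lemma}

\begin{proof}
Fix $i\in\Ac$ and condition on $T_i=x\le\tau$ and $T_j=y\le\tau$. An AP of $\Wc$ meets all its requirements with probability $1-p$. Any other AP must have a clock above $x$ if it lies in $\Ac\cup\Nc_i$, and above $y$ if it lies in $\Nc_j$. Since $\max(x,y)\le x+y$, the contribution of $i$ is at least
\[
(1-p)^{|\Wc|}\int_0^\tau e^{-(|\Ac|+d)x}\,dx\int_0^\tau e^{-(d+1)y}\,dy .
\]
From $(1-p)^m\le1/(1+mp)$ we get $\int_0^\tau e^{-mx}dx\ge1/(m+1/p)$. Now sum over $i$.
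\end{proof}

Call $u$ \emph{free} at time $t$ if no AP of $\bar\Nc_u$ has started to transmit by then. Let $\Lambda_u$ be the time that $u$ spends free during $[0,\tau]$.

\begin{Lemma}\label{lem:mart}
For every direct graph and all real $(z_u)$, we have $\Eb\prod_u(1+z_u)^{X_u}e^{-z_u\Lambda_u}=1$.
\end{Lemma}

\begin{proof}
The clock of a free AP has not yet rung. So the set of APs that have started is a Markov chain in which each free AP starts at rate one. Let $M(t)$ be the product in the statement, computed up to time $t$. When a free $u$ starts, $M$ jumps by $z_uM$. Between jumps its derivative is $-M\sum_{u\text{ free}}z_u$. Hence $M$ is a bounded martingale with $M(0)=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

Fix $j$ and write $\Sc=\Sc_j$. At a given step, condition on the earlier blocks, so that $\Lc$ is fixed. Put $\Tc=\Sc\setminus\Lc$ and $\sigma=|\Tc|$. We will maintain $|\Lc|\le Cs$. The sessions are divided into a constant number of blocks of equal length. Let
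\[
N=\lceil C_1s^{D-1}\log(n/\delta)\rceil ,
\]
where $C_1$ is a large constant. Increasing $C_1$ makes each exceptional probability below smaller than any fixed power of $\delta/n$. This allows a union bound over all APs and steps.

\subsection{Good sessions}

For $i\in\Sc$, call a session \emph{$i$-good} if $\Gc(\{i\},(\Sc\cup\Lc)\setminus\{i\})$ occurs and $Z\le p_{\min}$. In such a session $j$ fails and $X\cap(\Sc\cup\Lc)=\{i\}$. In particular, no session is good for two different $i$.

Since $(1-p)^{s+|\Lc|}\ge c$, Lemma \ref{lem:iso} shows that a session is $i$-good with probability at least $cp_{\min}/\Delta^2$. By the Chernoff bound and the assumption on $k$, we may assume that the current block has at least $N$ good sessions for each $i$. We condition on which sessions are good for which $i$, and use the first $N$ for each. The sessions remain independent.

The event of being $i$-good involves only $Z$ and the clocks in $\bar\Nc_i\cup\bar\Nc_j\cup\Sc\cup\Lc$. Let $\Vc_i$ be the set of all other APs. On this event the only transmitters outside $\Vc_i$ are $i$ and $j$, and they have no neighbors in $\Vc_i$. Consequently:
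\begin{quote}
$(*)$ In an $i$-good session, $X^\circ=X\setminus\{i,j\}$ is distributed as a transmission pattern of the subgraph induced on $\Vc_i$.
\end{quote}

\subsection{The linear program}

Suppose that $p\sigma\le\gamma$ for a constant $\gamma<1$. We show that $\one_{\Tc}$ is the unique solution in Step 2. It is feasible, because every unexplained session meets $\Tc$.

For $u\in\Uc$, let $a_u$ be $1/N$ times the number of transmissions of $u$ in the $\sigma N$ good sessions of the members of $\Tc$. Then $a_u=1$ for $u\in\Tc$. For $u\notin\Tc$, $(*)$ shows that $Na_u$ is a sum of independent Bernoulli variables with total mean at most $\gamma N$. Bernstein's inequality gives $\Pb(a_u\ge1)\le e^{-(1-\gamma)^2N/2}$. So we may assume $a_u<1$ for all $u\notin\Tc$.

Summing the constraints of these good sessions gives, for every feasible $w$,
\[
\sigma\le\sum_ua_uw_u\le\sum_uw_u .
\]
If $w$ is optimal, equality holds, so $w$ vanishes outside $\Tc$. The $i$-good constraints then give $w_i\ge1$ for each $i\in\Tc$. Hence $w=\one_{\Tc}$.

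If $\lambda<1$, take $\Lc=\emptyset$ and $\gamma=\lambda$, and the theorem follows. From now on let $\lambda\ge1$.

\subsection{The semidefinite program}

If $|\Uc|<s$, we skip the round and add all of $\Uc$ to $\Lc$. Otherwise we use a moment relaxation \cite{lasserre}, with a disjunction \cite{balas} over the number of chosen APs that each session contains.

Consider polynomials of degree at most $D$ in $(w_u)_{u\in\Uc}$, reduced by $w_u^2=w_u$. The unknowns are linear functionals on this space. There is one functional $\pE$, and one functional $\pE_{t,m}$ for each unexplained session $t$ and each $m\in\{1,\dots,s\}$. All of them must take values in $[0,1]$ on monomials. The other constraints are
\begin{align}
&\pE[1]=1,\qquad \pE\Big[\Big(\sum_uw_u-s\Big)g\Big]=0 &&(\deg g\le D-1),\label{c1}\\
&\pE=\sum_{m=1}^s\pE_{t,m},\qquad \pE_{t,m}[(X(t)\cdot w-m)g]=0 &&(\deg g\le D-1),\label{c2}\\
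&\pE_{t,m}[g^2]\ge0 &&(2\deg g\le D),\label{c3}\\
&\pE_{t,m}[w_ug^2]\ge0 &&(u\in\Uc,\ 2\deg g\le D-1).\label{c4}
\end{align}
This is a semidefinite program of size $(kn^D)^{O(1)}$. To see that it is feasible, let $w^*$ indicate any $s$ candidates that include $\Tc$. Take $\pE$ to be evaluation at $w^*$, and take $\pE_{t,m}=\one\{X(t)\cdot w^*=m\}\,\pE$.

Choose $P$ as in the definition of $D$, scaled so that $\Eb P(\Pi_\lambda)=-1$. Write $P(m)=\sum_{\ell=0}^Dc_\ell\binom m\ell$, set $c_{D+1}=0$, and define
\[
B=\sum_{\ell=0}^D(|c_\ell|+|c_{\ell+1}|)\frac{\lambda^\ell}{\ell!}\ge1,\qquad \eta=\frac1{8B} .
\]
A round of Step 1 finds a feasible point and adds $\{u:\pE[w_u]\ge\eta\}$ to $\Lc$.

Let $\Phi(m,y)=\Eb P(m+\Pi_y)$. This is a polynomial of total degree at most $D$. We claim that every feasible point satisfies
\begin{equation}\label{eq:pos}
\pE[\Phi(X(t)\cdot w,\beta\cdot w)]\ge0
\end{equation}
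for every unexplained $t$ and \emph{every} vector $\beta\ge0$. For an integer $m\ge1$, the polynomial $\Phi(m,\cdot)$ is nonnegative on $[0,\infty)$. By a classical theorem \cite[Part VI, Problem 45]{polya}, it equals $g_0(y)+yg_1(y)$ for sums of squares $g_0,g_1$ of degrees at most $D$ and $D-1$. Under $\pE_{t,m}$, constraint \eqref{c2} lets us replace $X(t)\cdot w$ by $m$. Then \eqref{c3} and \eqref{c4} give $\pE_{t,m}[\Phi(m,\beta\cdot w)]\ge0$. Summing over $m$ proves \eqref{eq:pos}.

\subsection{Poisson completion of the good sessions}

Let $\theta=\lambda/s\ge\tau$. Consider an $i$-good session with $i\in\Tc$. For $u\in\Vc_i$, let $\Lambda_u$ be its free time in the subgraph process of $(*)$. For the other candidates put $\Lambda_u=0$. Set $\beta_u=\theta-\Lambda_u\in[0,\theta]$.

Define coefficients $\xi_\alpha$, indexed by multi-indices $\alpha$ on $\Uc$, through
\[
\prod_{u\in\Uc}(1+z_u)^{X^\circ_u}e^{\beta_uz_u}=\sum_\alpha\xi_\alpha z^\alpha .
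\]
By Lemma \ref{lem:mart}, the left side has mean $\prod_ue^{\theta z_u}$. Its coefficients are nonnegative and at most those of $\prod_ue^{(1+\theta)z_u}$. Therefore
\begin{equation}\label{eq:xi}
\Eb\xi_\alpha=\mu_\alpha:=\frac{\theta^{|\alpha|}}{\alpha!},\qquad 0\le\xi_\alpha\le(1+s/\lambda)^{|\alpha|}\mu_\alpha .
\end{equation}

For Boolean $w$, substitute $z_u=zw_u$. The product becomes $(1+z)^{X^\circ\cdot w}e^{z\beta\cdot w}$, which is the mean of $(1+z)^{X^\circ\cdot w+\Pi_{\beta\cdot w}}$. Hence
\[
\sum_{|\alpha|=\ell}\xi_\alpha w^\alpha=\Eb_\Pi\binom{X^\circ\cdot w+\Pi_{\beta\cdot w}}{\ell} .
\]
Also $X\cdot w=X^\circ\cdot w+w_i$ and $P(m+1)-P(m)=\sum_\ell c_{\ell+1}\binom m\ell$. We obtain
\begin{equation}\label{eq:expand}
\Phi(X\cdot w,\beta\cdot w)=\sum_{|\alpha|\le D}c_{|\alpha|}\xi_\alpha w^\alpha+w_i\sum_{|\alpha|\le D-1}c_{|\alpha|+1}\xi_\alpha w^\alpha .
\end{equation}
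This identity holds on the Boolean cube, and so it holds modulo $w_u^2=w_u$.

\subsection{Progress in one round}

Suppose that $\sigma>s/(2\lambda)$, and put $\epsilon=1/(4B)$. Let $\bar\xi^{\,i}_\alpha$ be the average of $\xi_\alpha$ over the $N$ good sessions of $i$. Let $\bar\xi_\alpha$ be its average over all $\sigma N$ good sessions of the members of $\Tc$.

By \eqref{eq:xi} and the Chernoff bound, an average over $N'$ sessions differs from $\mu_\alpha$ by more than $\epsilon\mu_\alpha$ with probability at most
\[
2\exp\big(-\epsilon^2N'(1+s/\lambda)^{-|\alpha|}/3\big).
\]
There are at most $n^D$ multi-indices with $|\alpha|\le D$, and $\sigma N\ge sN/(2\lambda)$. So we may assume that
\[
|\bar\xi_\alpha-\mu_\alpha|\le\epsilon\mu_\alpha\quad(|\alpha|\le D),\qquad
\bar\xi^{\,i}_\alpha\le2\mu_\alpha\quad(|\alpha|\le D-1,\ i\in\Tc).
\]
Only the pooled average is needed in degree $D$. This is why $N$ has the factor $s^{D-1}$ rather than $s^D$.

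The multinomial theorem and \eqref{c1} give
\[
\sum_{|\alpha|=\ell}\mu_\alpha\pE[w^\alpha]=\frac{\lambda^\ell}{\ell!}\quad(\ell\le D),\qquad
\sum_{|\alpha|=\ell}\mu_\alpha\pE[w_iw^\alpha]=\frac{\lambda^\ell}{\ell!}\,\pE[w_i]\quad(\ell\le D-1).
\]
Apply $\pE$ to \eqref{eq:expand} and average over the $\sigma N$ sessions. These sessions are unexplained, so \eqref{eq:pos} applies. Since $\pE$ is nonnegative on monomials and $\sum_\ell c_\ell\lambda^\ell/\ell!=-1$, we get
\begin{equation}\label{eq:key}
0\le-1+\epsilon B+\frac{2B}{\sigma}\sum_{i\in\Tc}\pE[w_i] .
\end{equation}

An approximate solution of the program is enough. The program is feasible and its unknowns lie in a box. The ellipsoid method \cite{gls} therefore finds a point of the box that violates each constraint by at most $\zeta$, in time polynomial in the size and $\log(1/\zeta)$. The derivation of \eqref{eq:key} combines the constraints with multipliers of total size $Cn^{O(D)}$. Here the coefficients of $g_0$ and $g_1$ are at most $Cs^D$, because both polynomials lie between $0$ and $\Phi(m,y)$ on $1\le y\le2$. So a suitable $\zeta=cn^{-O(D)}$ changes \eqref{eq:key} by at most $1/4$, and it keeps $\sum_u\pE[w_u]\le2s$.

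It follows that $\sum_{i\in\Tc}\pE[w_i]\ge2\eta\sigma$. Since $\pE[w_i]\le1$, at least $\eta\sigma$ members of $\Tc$ have weight at least $\eta$ and enter the list. Whatever the value of $\sigma$, a round adds at most $2s/\eta$ APs.

\subsection{Completing the proof}

Run $\lceil\eta^{-1}\log(2\lambda)\rceil$ rounds. Afterwards $\sigma\le s/(2\lambda)$, so $p\sigma\le1/2$. Step 2 then adds exactly $\Tc$. Thus $\Sc\subseteq\Lc$, and $|\Lc|\le Cs$ at all times.

In Step 3, every failure of $j$ involves a member of $\Sc\subseteq\Lc$. So an AP that is output belongs to $\Sc$. Conversely, each $i\in\Sc$ has an $i$-good session and is output. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sq}}\label{apx:sq}

\subsection{A collision law that hides the low moments}

Call $\varphi:\{0,1,\dots\}\to\mathbb{R}$ \emph{admissible} if $\varphi(0)=0$ and $0<\inf_{m\ge1}\varphi(m)\le\sup_m\varphi(m)<\infty$. We claim that some admissible $\varphi$ satisfies
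\begin{equation}\label{eq:match}
\Eb[\varphi(\Pi_\lambda)\Pi_\lambda^\ell]=\Eb[\Pi_\lambda^\ell],\qquad 0\le\ell<D .
\end{equation}
As $\varphi$ varies, the vectors of left sides form a convex cone in $\mathbb{R}^D$. The cone is open, since we can perturb $\varphi(1),\dots,\varphi(D)$ and the Vandermonde matrix is invertible.

If the claim fails, separation gives a nonzero polynomial $P$ of degree less than $D$ with $\Eb P(\Pi_\lambda)\le0$ and $\Eb[\varphi(\Pi_\lambda)P(\Pi_\lambda)]\ge0$ for all admissible $\varphi$. Letting $\varphi$ approach the indicator of $m$ shows that $P(m)\ge0$ for each integer $m\ge1$. The polynomial $\tilde P(m)=\Eb P(m+\Pi_{\lambda-\lambda'})$ is then strictly positive on these integers. So it is at least some $\epsilon>0$ on them. Its degree is less than $D(\lambda')$, and hence $\Eb[\tilde P(\Pi_{\lambda'})-\epsilon]\ge0$. This says that $\Eb P(\Pi_\lambda)\ge\epsilon$, a contradiction.

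Let $M_s$ be binomial with parameters $s$ and $p=1-e^{-\lambda/s}$. As $s\to\infty$ it converges in distribution to $\Pi_\lambda$, and it is stochastically dominated by $\Pi_\lambda$. So \eqref{eq:match} holds for $M_s$ up to an error $o(1)$. Changing $\varphi(1),\dots,\varphi(D)$ by $o(1)$ makes it exact. We keep the name $\varphi$ for the result. For large $s$ it lies between positive constants $c_1$ and $C$ on the positive integers.

Fix $j$, and give the other APs no hidden interferers. For an $s$-set $\Sc\not\ni j$, use the law
\[
f_j(x)=b\,\varphi(|x\cap\Sc|),\qquad b=p_{\min}/c_1 .
\]
For small $p_{\min}$ this satisfies Assumption \ref{as}, and $b\le1/2$. Let $\Pb_{\Sc}$ be the resulting distribution of a session. Let $\Pb_0$ be the reference distribution in which every transmission of $j$ fails with probability $b$.

\subsection{Pairwise correlations}

Put $h_{\Sc}=\varphi(|X\cap\Sc|)-1$. Then
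\[
R_{\Sc}:=\frac{d\Pb_{\Sc}}{d\Pb_0}-1=X_j\,h_{\Sc}\,\frac{\one\{j\text{ fails}\}-b}{1-b},
\qquad
\Eb_0[R_{\Sc}R_{\Sc'}]=\frac{pb}{1-b}\,\Eb[h_{\Sc}h_{\Sc'}] .
\]
The coordinates of $X$ are independent. Let $\chi_u=(X_u-p)/\sqrt{p(1-p)}$. By symmetry and moment matching,
\[
h_{\Sc}=\sum_{\ell\ge D}a_\ell\sum_{\Bc\subseteq\Sc,\,|\Bc|=\ell}\chi_{\Bc}
\]
for some $a_\ell$ with $\sum_\ell a_\ell^2\binom s\ell\le C$. If $|\Sc\cap\Sc'|=r$, then $\Eb[h_{\Sc}h_{\Sc'}]=\sum_{\ell\ge D}a_\ell^2\binom r\ell$. Since $\binom r\ell\le(r/s)^\ell\binom s\ell$,
\begin{equation}\label{eq:corr}
0\le\Eb_0[R_{\Sc}R_{\Sc'}]\le C\,\frac{p_{\min}}{s}\Big(\frac rs\Big)^D\one\{r\ge D\} .
\end{equation}

\subsection{Counting queries}

Choose a prime $\pi$ between $(n-1)/(2s)$ and $(n-1)/s$. Then $\pi\ge\sqrt n\ge s$. Identify $s\pi$ of the APs other than $j$ with $I\times\mathbb{F}_\pi$, where $I\subseteq\mathbb{F}_\pi$ has size $s$. For $e\le s$, the graphs over $I$ of the polynomials of degree less than $e$ form a family of $\pi^e\ge n^{e/2}$ sets of size $s$. Any two of them share fewer than $e$ APs.

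Suppose that the correlations \eqref{eq:corr} between distinct members are at most $1/(4k)$. We follow the argument of \cite{feldman}. Let a query $\psi$ have mean $\mu_0$ under $\Pb_0$ and mean $\mu$ under $\Pb_{\Sc}$. If $\mu_0$ is not a legal answer for $\Sc$, then
\[
\mathrm{Var}_0\,\psi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\mu-\mu_0|<2k(\mu-\mu_0)^2 .
\]
Let $M$ be the number of such $\Sc$. We have $\mu-\mu_0=\Eb_0[(\psi-\mu_0)R_{\Sc}]$. Sum these identities with suitable signs and apply the Cauchy--Schwarz inequality. This gives $M^2/(2k)\le CM+M^2/(4k)$, so $M\le Ck$.

Let the oracle answer $\mu_0$ whenever this is legal. Once the random choices of the algorithm are fixed, its run and output are the same for all but $CkK$ members of the family. For a uniformly random member it therefore succeeds with probability at most $(CkK+1)/\pi^e$. Hence $kK\ge cn^{e/2}$.

For $e=D$ the correlations vanish, which gives the first conclusion. For $e=2a$ they are at most $1/(4k)$ whenever $k<cs^{D+1}/p_{\min}$, which gives the second. \hfill$\blacksquare$

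\section{Proof of Theorem \ref{thm:minimax}}\label{apx:minimax}

\subsection{Upper bound}

The set $\Sc_j$ hits all sessions in which $j$ fails. Consider a competitor $\Sc'\ne\Sc_j$ with $j\notin\Sc'$ and $|\Sc'|\le|\Sc_j|$, and let $\ell=|\Sc_j\setminus\Sc'|\ge1$. A session in which $\Gc(\Sc_j\setminus\Sc',\Sc')$ occurs and $Z\le p_{\min}$ is a failure that $\Sc'$ misses. By Lemma \ref{lem:iso}, this has probability at least $\ell/\kappa$. There are at most $n^{2\ell}$ competitors for each $\ell$. The total error probability is thus at most
\[
n\sum_{\ell\ge1}\big(n^2e^{-k/\kappa}\big)^\ell\le\delta .
\]

\subsection{Lower bound}

We use Fano's inequality in the following form. If $M$ distributions each have Kullback--Leibler divergence at most $I$ from a common reference, then testing among them from $k$ samples has error at least $1-(kI+\log2)/\log M$.

Let failures be conditionally independent and follow the law in the statement. A member of an isolated clique of size $d+1$ transmits with probability
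\[
q=\frac{1-(1-p)^{d+1}}{d+1}\le\frac2\Delta .
\]
Also $-\log(1-p_{\min})\le2p_{\min}$.

First, put $j$ in such a clique and isolate all APs outside it. Let $\Sc_j$ range over the $s$-sets of isolated APs, so that $\log M\ge(s/4)\log n$. In the reference, every transmission of $j$ fails with probability $p_{\min}$. The conditional laws differ only if $j\in X$ and $X\cap\Sc_j=\emptyset$. Hence $I\le4(1-p)^sp_{\min}/\Delta$, and
\[
k\ge\frac{c\,\Delta s\log n}{(1-p)^sp_{\min}} .
\]

Second, we use the construction of \cite[Theorem 4]{ydn} in a simplified form. Isolate a set $\Sc_0$ of $s-1$ APs, and group at least $n/2$ others into cliques of size $d+1$. In the reference, each clique member $j$ has $\Sc_j=\Sc_0\cup\{i_j\}$, with $i_j$ in another clique. Hypothesis $j$ removes $i_j$ from $\Sc_j$. Now $M\ge n/2$ and $I\le2q^2(1-p)^{s-1}p_{\min}$. Hence
\[
k\ge\frac{c\,\Delta^2\log n}{(1-p)^sp_{\min}} .
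\]
Averaging the two bounds proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:mono}}\label{apx:mono}

Here $\Delta\le(\lambda+2)/p$. By Lemma \ref{lem:iso}, any two nonadjacent APs transmit together with probability at least $cp^2$. The elimination rule of \cite{ydn} declares two APs adjacent if they never transmit together. Applied to half of the sessions, it finds $G_D$ with probability at least $1-\delta/3$. We can then simulate $X$. Fix $j$ and $u\notin\bar\Nc_j$, and write $f=f_j$ and $\Sc=\Sc_j$. We test whether $u\in\Sc$.

\subsection{Ideal weights}

Let $\Ac$ be the set of patterns $x$ with $j\in x$ and $x\cap\bar\Nc_u=\emptyset$. Let $X^{-u}$ be the pattern obtained when the traffic of $u$ is removed. For $x\in\Ac$, the event $X=x$ implies $X^{-u}=x$. Conversely, if $X^{-u}=x$ and $u$ has traffic, then $u$ transmits and blocks only APs that would have been silent anyway. So $X=x\cup\{u\}$. Therefore
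\[
\Pb(X=x\cup\{u\})\ge p\,\Pb(X=x),\qquad x\in\Ac .
\]
On the possible patterns $y$ that contain $u$ and $j$, define
\[
\rho^*(y)=\frac{p\,\Pb(X=y\setminus\{u\})}{\Pb(X=y)}\in[0,1].
\]
For a weight function $\rho$ with values in $[0,1]$, let
\[
H_\rho(X)=\rho(X)X_uX_j-p\,\one\{X\in\Ac\} .
\]
For every function $g$,
\begin{equation}\label{eq:ideal}
\Eb[H_{\rho^*}g(X)]=p\,\Eb\big[\one\{X\in\Ac\}\big(g(X\cup\{u\})-g(X)\big)\big] .
\end{equation}

Take $g=f$. If $u\notin\Sc$, the right side is zero. If $u\in\Sc$, the difference is nonnegative, and it is at least $p_{\min}$ when $X\cap\Sc=\emptyset$. Consider the event that $j$ has traffic and no AP of $\Nc_j\cup\bar\Nc_u\cup\Sc$ does. It has probability at least $pe^{-2\lambda}$. Thus \eqref{eq:ideal} is at least $p^2\mu$, where $\mu=p_{\min}e^{-2\lambda}$.

\subsection{Computable weights}

For $\Bc\subseteq\Vc\setminus\{u,j\}$, let $e_{\Bc}(\rho)=\Eb[H_\rho X_{\Bc}]$. This can be estimated by simulation. By \eqref{eq:ideal},
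\[
e_{\Bc}(\rho)=\Eb[(\rho-\rho^*)X_uX_jX_{\Bc}],\qquad\text{so}\quad|e_{\Bc}(\rho)|\le p^{|\Bc|+2} .
\]
On patterns that contain $u$, M\"obius inversion gives $f(X)=\sum_{\Bc\subseteq\Sc\setminus\{u\}}\hat f_{\Bc}X_{\Bc}$ with $|\hat f_{\Bc}|\le2^{|\Bc|}$. Choose constants $\epsilon>0$ and $\ell_0$ such that
\[
\epsilon e^{2\lambda}+\sum_{\ell>\ell_0}\frac{(2\lambda)^\ell}{\ell!}\le\frac\mu4,
\]
and put $\zeta=\epsilon p^{\ell_0+2}$. If $|e_{\Bc}(\rho)|\le\zeta$ for all $|\Bc|\le\ell_0$, then $\binom s\ell p^\ell\le\lambda^\ell/\ell!$ gives
\begin{equation}\label{eq:bias}
\big|\Eb[H_\rho f]-\Eb[H_{\rho^*}f]\big|=\Big|\sum_{\Bc}\hat f_{\Bc}\,e_{\Bc}(\rho)\Big|\le\frac{p^2\mu}{4} .
\end{equation}

We find such a $\rho$ by the boosting argument of \cite{ttv}. Start from $\rho=0$. Estimate all $e_{\Bc}(\rho)$ with $|\Bc|\le\ell_0$ to within $\zeta/4$, using fresh simulations. Stop if all the estimates are at most $3\zeta/4$ in absolute value. Otherwise we know a set with $|e_{\Bc}(\rho)|\ge\zeta/2$, together with the sign. Subtract $(\zeta/2)\,\mathrm{sign}(e_{\Bc})X_{\Bc}$ from $\rho$ and clip the result to $[0,1]$.

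Each update lowers $\Eb[(\rho-\rho^*)^2X_uX_j]$, which is initially at most $1$, by at least $\zeta^2/4$. So there are at most $4/\zeta^2$ updates. By Hoeffding's inequality, $(nk)^C$ simulations make all the estimates accurate, for all $u$ and $j$, with probability at least $1-\delta/3$.

\subsection{The test}

Average $H_\rho(X)\one\{j\text{ fails}\}$ over the second half of the sessions, and declare $u\in\Sc$ if the average exceeds $p^2\mu/2$. By \eqref{eq:bias}, the mean is at most $p^2\mu/4$ if $u\notin\Sc$, and at least $3p^2\mu/4$ if $u\in\Sc$. The terms are bounded by $1$ in absolute value and have second moment at most $2p^2$. By Bernstein's inequality the test errs with probability at most $2e^{-ckp^2}\le\delta/(3n^2)$. A union bound over $u$ and $j$ finishes the proof. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:D}}\label{apx:D}

If $P$ is a certificate for $\lambda$ and $\lambda'<\lambda$, then $m\mapsto\Eb P(m+\Pi_{\lambda-\lambda'})$ is a certificate of the same degree for $\lambda'$. So $D$ is nondecreasing. Clearly $D\ge1$.

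\subsection{Upper bound}

Let $r=\lfloor\lambda\rfloor+1$. Define the Charlier polynomials $h_\ell$, of degree $\ell$, by $G(x)=e^{\lambda x}(1-x)^m=\sum_\ell h_\ell(m)x^\ell$. For $m=\Pi_\lambda$,
\[
\Eb[G(x)G(y)]=e^{\lambda xy},\qquad \Eb[mG(x)G(y)]=\lambda(1-x)(1-y)e^{\lambda xy} .
\]
Put $g(m)=\sum_{\ell<r}(r-\ell)h_\ell(m)$ and $\pi_\ell=\lambda^\ell/\ell!$. Comparing coefficients gives
\[
\Eb[g^2]=\sum_{\ell<r}\pi_\ell(r-\ell)^2,\qquad
\Eb[mg^2]=\lambda\sum_{\ell<r}\pi_\ell=\sum_{\ell<r}\pi_\ell(\lambda-\ell)(r-\ell).
\]
The last equality uses $\ell\pi_\ell=\lambda\pi_{\ell-1}$. Hence $P(m)=(m-1)g(m)^2$ has mean $(\lambda-r)\sum_{\ell<r}\pi_\ell(r-\ell)<0$. Its degree is $2r-1$.

\subsection{The first two jumps}

Let $P(m)=\sum_\ell a_\ell m^\ell$ be nonnegative on the positive integers. If $\deg P\le2$, then $a_2\ge0$ and
\[
\Eb P(\Pi_1)=P(1)+a_2\ge0 .
\]
If $\deg P\le4$, then $a_4\ge0$. The first four moments of $\Pi_2$ are $2,6,22,94$, so
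\[
\Eb P(\Pi_2)=\tfrac23P(1)+\tfrac13P(4)+8a_4\ge0 .
\]
Thus $D(1)\ge3$ and $D(2)\ge5$. Together with monotonicity and the upper bound, this gives the stated values.

\subsection{Lower bound for large loads}

Let $N=\lfloor2\lambda\rfloor$ and $y=N/2$. For an integer $a$, the Bessel function $J_a(N)$ is the average of $e^{y(z-1/z)}z^{-a}$ over the unit circle, and $|J_{-a}|=|J_a|$. Choose an integer $\nu\ge0$ that maximizes $|J_\nu(N)|$, and put
\[
h(m)=J_{m-\nu}(N)/J_{-\nu}(N).
\]
Then $h(0)=1$ and $|h|\le1$. For $0\le\ell<\nu$, summing under the integral shows that
\[
\sum_{m\ge0}\frac{y^m}{m!}\,m(m-1)\cdots(m-\ell+1)\,J_{m-\nu}(N)
\]
is the average of $y^\ell z^{\nu-\ell}e^{yz}$ over the circle, which is zero. So any $P$ of degree less than $\nu$ that is nonnegative on the positive integers satisfies
\[
\Eb P(\Pi_y)=\Eb[(1-h(\Pi_y))P(\Pi_y)]\ge0 .
\]
Hence $D(\lambda)\ge D(y)\ge\nu$.

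Finally, we use the classical estimates $J_N(N)\ge cN^{-1/3}$ and $|J_\nu(N)|\le C(N^2-\nu^2)^{-1/4}$ for integers $0\le\nu<N$ \cite[\S8.2 and \S13.74]{watson}. If $\nu<N$, maximality of $\nu$ gives $N^2-\nu^2\le CN^{4/3}$. In every case, therefore, $\nu\ge N-CN^{1/3}$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{pie} V.~Shrivastava, S.~Rayanchu, S.~Banerjee, and K.~Papagiannaki, ``PIE in the sky: Online passive interference estimation for enterprise WLANs,'' in \emph{Proc. USENIX NSDI}, 2011.

\bibitem{ydn} J.~Yang, S.~C. Draper, and R.~Nowak, ``Learning the interference graph of a wireless network,'' arXiv:1208.0562.

\bibitem{abj} M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3671--3687, 2014.

\bibitem{chan} C.~L. Chan, S.~Jaggi, V.~Saligrama, and S.~Agnihotri, ``Non-adaptive group testing: Explicit bounds and novel algorithms,'' arXiv:1202.0206.

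\bibitem{cjz} X.~Cheng, S.~Jaggi, and Q.~Zhou, ``Generalized group testing,'' arXiv:2102.10256.

\bibitem{coja} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, A.~S. Wein, and I.~Zadik, ``Statistical and computational phase transitions in group testing,'' arXiv:2206.07640.

\bibitem{akb} I.~Amburg, J.~Kleinberg, and A.~R. Benson, ``Planted hitting set recovery in hypergraphs,'' arXiv:1905.05839.

\bibitem{dkktz} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis, ``Learning general halfspaces with general Massart noise under the Gaussian distribution,'' arXiv:2108.08767.

\bibitem{damian} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' arXiv:2403.05529.

\bibitem{chen} S.~Chen, B.~Wu, M.~Lu, Z.~Yang, and T.~Wang, ``Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model,'' arXiv:2606.15219.

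\bibitem{bgp} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261.

\bibitem{feldman} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, vol.~64, no.~2, 2017.

\bibitem{lasserre} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, no.~3, pp.~796--817, 2001.

\bibitem{balas} E.~Balas, ``Disjunctive programming: Properties of the convex hull of feasible points,'' \emph{Discrete Appl. Math.}, vol.~89, pp.~3--44, 1998.

\bibitem{polya} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

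\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2009.

\bibitem{watson} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd~ed. Cambridge University Press, 1944.

\end{thebibliography}
\end{document}
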